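\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Price}{\mathrm{Price}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Wel}{\mathrm{Welfare}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\APX}{\mathrm{APX}}

\title{Asymptotically Optimal Revenue from Item Pricing for Many I.I.D.\
Subadditive Bidders with Radially MHR Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller posts one price for each of $m$ items, and $n$ bidders with i.i.d.\
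subadditive valuations take turns buying their favourite bundle of unsold items.
We show that such prices can collect almost the entire optimal welfare as revenue
once $r=n/m$ is large, provided that the valuation distribution is \emph{radially
MHR}. This multivariate hazard rate condition allows correlation across items. It
holds for all log-concave distributions, and for all valuations that are monotone
homogeneous functions of independent MHR parameters. Over this class, the
worst-case ratio between the optimal revenue and the revenue of item pricing is
\[
1+\frac{\ln\ln\ln r+O(1)}{\ln r}\,,
\]
uniformly in $m$. The same guarantee can be reached with no knowledge of the
distribution, by computing the prices from the reports of at most half of the
bidders. Asymptotic optimality fails if only the marginals are MHR, or if
subadditivity is dropped.

For XOS valuations from the heavier-tailed class of radially $\lambda$-regular
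distributions, we find the exact limit of the worst-case ratio as $r\to\infty$
when $0<\lambda\le 1/(e-1)$. For larger $\lambda<1$ we give upper and lower
bounds on this limit, both asymptotic to $1/(1-\lambda)$ as $\lambda\to1$.
\end{abstract}

\section{Introduction}

A seller owns $m$ different items and faces $n$ potential buyers. Each buyer has a
private value for every bundle of items, and these valuation functions are
independent draws from one distribution $F$. A buyer never values a bundle above
the sum of its parts, but her values for different items may be strongly
correlated. The seller wants to maximize expected revenue.

For one item, the optimal auction was found by Myerson~\cite{Mye}. For several
items no comparable description exists. With correlated values the optimal
mechanism may need infinitely many lotteries, and no finite menu guarantees a
positive fraction of its revenue, even for one buyer and two items~\cite{HN}.

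Most sellers do something much simpler. They put a price tag on each item, and
every customer takes what she likes from the remaining stock. This is
\emph{anonymous item pricing}. Giannakopoulos, Po\c{c}as and Zhu~\cite{GPZ}
justified it for a single item: when values have a monotone hazard rate (MHR), one
posted price is asymptotically optimal as $n$ grows.

We ask whether this remains true in a combinatorial market, where the optimal
auction is unknown and the number of items grows together with the number of
buyers. Under a multivariate version of the MHR condition, it does. To first order,
the worst market with $n$ bidders and $m$ items loses as much from pricing as the
worst market with $n/m$ bidders and \emph{one} item. With heavier tails the picture
changes, and many items can be much worse than one.

\subsection{Related Work}

For one item and i.i.d.\ MHR bidders, \cite{GPZ} bound the approximation ratio of
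pricing by $1+O(\ln\ln n/\ln n)$. They also find its limit for the
$\lambda$-regular distributions of~\cite{SS}, which rises from $1$ at $\lambda=0$
(MHR) to $e/(e-1)$ at $\lambda=1$ (regular). Jin, Li and Qi~\cite{JLQ} treat
finite $n$. For arbitrary i.i.d.\ values the single-item ratio is at most $2$, and
this is tight (see~\cite{DFK}).

The closest work on several items is by Braun, Buttkus and Kesselheim~\cite{BBK}.
They show that the single-item loss has order $\ln\ln\ln n/\ln n$. They obtain this
order for the \emph{welfare} of static prices with unit-demand bidders, when item
values are either proportional to one scalar, or independent with
$m\le n/(\ln\ln n)^2$. For subadditive bidders with MHR marginals they prove a
revenue guarantee of $1-O((\ln\ln\ln n+\ln m)/\ln n)$, and leave tight bounds for
large $m$ open. That guarantee tends to $1$ only if $m=n^{o(1)}$. Ours tends to $1$
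whenever $m=o(n)$. We use a condition on the joint distribution, and we show that
MHR marginals cannot replace it. Large markets with identical items are studied
in~\cite{LL,JL}.

For general valuation distributions, item prices can lose a logarithmic factor
against the optimal welfare~\cite{BBM}. Approximations to the optimal revenue for
XOS and subadditive bidders, such as~\cite{CZ,DKL,CO}, use entry fees or bundling,
and assume independent or weakly dependent items.

Our distributional condition has its roots in reliability theory and convex
geometry. For $\lambda=0$ it is the multivariate increasing failure rate average
property of Block and Savits~\cite{BS}. We verify it for Borell's concave
measures~\cite{Bor}, familiar in pricing from~\cite{CN}, using the dilation
inequalities of~\cite{NSV,BN}. For product measures we use an inequality of
Lata{\l}a and Oleszkiewicz~\cite{LO}. Huang~\cite{Hua} uses a related variance
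argument, corresponding to $\lambda=1$, to study bundling for one additive buyer.

\subsection{Our Results}

Throughout, bidders are i.i.d.\ and arrive in a fixed order, and $r=n/m$. A
distribution is \emph{radially MHR} if shrinking any upward-closed set by a factor
$c\le1$ raises its probability from $q$ to at least $q^c$. Radial
$\lambda$-regularity is the analogue for polynomial tails
(Section~\ref{sec:radial}).

Our main result (Theorem~\ref{thm:upper}) is for subadditive, radially MHR
valuations and $r\ge16$. Static anonymous item prices earn at least a
$1-(\ln\ln\ln r+6)/\ln r$ fraction of the optimal welfare, and hence of the optimal
revenue. For every $m$ and all large $r$ there is a unit-demand instance that
matches this bound against the optimal revenue, up to the value of the constant $6$
(Theorem~\ref{thm:lower}). Under the same assumptions, a truthful mechanism that
knows nothing about $F$ achieves the same rate (Theorem~\ref{thm:sample}).

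In Section~\ref{sec:lambda} we turn to XOS, radially $\lambda$-regular valuations.
For $0<\lambda\le1/(e-1)$ the worst-case ratio tends, as $r\to\infty$, to
\[
\frac{\lambda+\eta}{(1-\lambda)\,\eta^{1-\lambda}}\,,\qquad
\text{where $\eta>0$ solves } e^\eta=1+\eta/\lambda
\]
(Theorem~\ref{thm:limit}). For larger $\lambda$ our two bounds do not coincide, but
both grow like $1/(1-\lambda)$. So no constant ratio survives at $\lambda=1$.

\subsubsection{Techniques}

The single-item analysis of~\cite{GPZ} rests on an inequality that says how quickly
the probability of a sale grows when the price is scaled down. We take that
inequality, for arbitrary upward-closed sets, as our definition. Its main
consequence is that a bidder who is unlikely to buy must pay much more, in
expectation, than she keeps as utility (Lemma~\ref{lem:elastic}).

We use this twice. First, the prices that clear the market in expectation account
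for nearly all the welfare, and their total changes slowly with the number of
bidders. Second, a small discount on these prices sells almost everything. This is
not automatic: for subadditive bidders, removing one item may lower the demand for
another, so we cannot follow items individually. Instead, the discount gives each
bidder a \emph{utility} proportional to the total price of the unsold stock.
Lemma~\ref{lem:elastic} turns this into a much larger \emph{payment}, and so the
value of the stock decays exponentially.

Several ingredients are borrowed. Demanded bundles as certificates of subadditive
value appear in~\cite{Dob}, scaled configuration LP duals in~\cite{DKL}, and
welfare-contribution prices in~\cite{FGL}; see~\cite{BCD} for their use with
additional bidders. Learning dual prices from an initial sample goes back
to~\cite{DH}, where supplies are large. Our lower bound for $\lambda>0$ uses
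partition systems in the style of Feige~\cite{Fei}.

\section{Model and Notation}

There is a set $M$ of $m$ items, with one copy of each, and there are $n$ bidders.
We write
\[
r=n/m\qquad\text{and}\qquad L=\ln r .
\]
A \emph{valuation} is a nondecreasing function $v:2^M\to\R_+$ with
$v(\emptyset)=0$. It is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all
$S,T$. It is \emph{XOS} if it is the maximum of nonnegative additive functions,
called clauses, and \emph{unit-demand} if $v(S)=\max_{j\in S}v(\{j\})$. Unit-demand
valuations are XOS, and XOS valuations are subadditive. The bidders' valuations are
independent draws from a distribution $F$ that is not concentrated on $v\equiv0$.

For prices $p\in\R_+^M$ let $p(S)=\sum_{j\in S}p_j$. If the set $U\subseteq M$ is
available, a bidder's utility and its expectation are
\[
u_p(v,U)=\max_{S\subseteq U}\,[v(S)-p(S)],\qquad
\bar u_p(U)=\E_{v\sim F}[u_p(v,U)].
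\]
A maximizer is a \emph{demanded} bundle. If $D$ is demanded and $v$ is subadditive,
then
\begin{equation}\label{eq:support}
v(T)\ \ge\ v(D)-v(D\setminus T)\ \ge\ p(T)\qquad\text{for all }T\subseteq D .
\end{equation}

Under item pricing, bidders $1,\dots,n$ arrive in turn and each buys a demanded
bundle of unsold items. Our upper and lower bounds hold for every tie-breaking rule
that does not look at later bidders. The expected revenue is $\Price(F,n,p)$, and
$\Price(F,n)=\sup_p\Price(F,n,p)$. Let $\Opt(F,n)$ be the supremum of expected
revenue over all randomized, Bayesian incentive compatible and interim individually
rational mechanisms. Let $\Wel(F,n)$ be the expected value of the best allocation.
Then $\Price\le\Opt\le\Wel$. We study
\[
\APX(F,n)=\frac{\Opt(F,n)}{\Price(F,n)}\,.
\]
Constants hidden in $O(\cdot)$ are absolute unless stated otherwise.

\subsection{Radially \texorpdfstring{$\lambda$}{lambda}-Regular Distributions}
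\label{sec:radial}

A continuous distribution on an interval of $\R_+$, with cdf $G$, is
\emph{$\lambda$-regular} if $(1-G)^{-\lambda}$ is convex there. For $\lambda=0$,
the MHR case, the requirement is that $-\ln(1-G)$ be convex. For
$\lambda\in[0,1]$ and $c,q\in(0,1]$ define
\[
\psi_c(q)=\begin{cases}(1-c+c\,q^{-\lambda})^{-1/\lambda},&\lambda>0,\\
q^c,&\lambda=0,\end{cases}\qquad \psi_c(0)=0 .
\]
A set $A\subseteq\R^d_+$ is \emph{increasing} if $x\in A$ and $y\ge x$ imply
$y\in A$. We write $cA=\{cx:x\in A\}$, which is again increasing.

\begin{definition}\label{def:radial}
A random vector $X\in\R_+^d$ is \emph{radially $\lambda$-regular} if
\[
\Pr[X\in cA]\ \ge\ \psi_c(\Pr[X\in A])
\]
for all increasing Borel sets $A$ and all $c\in(0,1]$. If $\lambda=0$ we call $X$
\emph{radially MHR}. We apply these terms to $F$ by viewing a valuation as the
vector $(v(S))_{S\subseteq M}$.
\end{definition}

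By the power mean inequality, the class grows with $\lambda$. The next proposition,
proved in Appendix~\ref{app:closure}, shows how broad it is. Recall that a density
$f$ on $\R^d$ defines a $(-\lambda)$-concave measure if $f^{-1/(d+1/\lambda)}$ is
convex~\cite{Bor}; $0$-concave means log-concave.

\begin{proposition}\label{prop:closure}
For $\lambda\in[0,1]$, the following are radially $\lambda$-regular:
\begin{enumerate}
\item nonnegative constants, and $\lambda$-regular random variables;
\item random vectors in $\R_+^d$ with a $(-\lambda)$-concave law;
\item pairs $(X,Y)$ of independent radially $\lambda$-regular vectors;
\item images $T(X)$ of a radially $\lambda$-regular $X$ under a nondecreasing Borel
map $T:\R_+^d\to\R_+^{d'}$ with $T(cx)\ge cT(x)$ for all $c\in(0,1]$.
\end{enumerate}
\end{proposition}

For example, let a bidder's parameters be nonnegative linear combinations of
independent MHR variables and of the coordinates of independent nonnegative
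log-concave vectors. Additive, unit-demand, budget-additive, coverage, weighted
matroid rank and XOS valuations with these parameters as weights and budgets are
all radially MHR. So is the cost of covering $S$ by packages with these parameters
as prices, a subadditive valuation that need not be XOS.

From now on $\lambda<1$. Applying the definition to the sets $\{v(M)\ge x\}$ shows
that the tail of $v(M)$ decays at least like $x^{-1/\lambda}$, or exponentially if
$\lambda=0$. Hence $\E[v(M)]<\infty$.

\section{Preliminaries}

\subsection{Bounds on the Optimal Revenue}

For real $k\ge1$ define the dual form of the ex-ante configuration LP,
\[
\LP(k)=\min_{p\in\R_+^M}\ \bigl[p(M)+k\,\bar u_p(M)\bigr].
\]
The objective is continuous and coercive, so it has a minimizer. We fix one, denote
it by $p^k$, and call it the vector of \emph{$k$-clearing prices}. Clearly $\LP$ is
nondecreasing. The following lemma is standard duality.

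\begin{lemma}\label{lem:clearing}
Suppose $\E[v(M)]<\infty$. Then $\Wel(F,n)\le\LP(n)$. Moreover, a bidder can choose,
possibly at random, a bundle $D$ demanded from $M$ at prices $p^k$ so that
$\Pr[j\in D]\le1/k$ for all $j$, with equality if $p^k_j>0$. Consequently, for all
$U\subseteq M$,
\[
\E[p^k(D\cap U)]=\frac{p^k(U)}k,\qquad \E[v(D)]=\frac{\LP(k)}k,\qquad
\Pr[u_{p^k}(v,M)>0]\le\frac mk .
\]
\end{lemma}

\begin{proof}
For every $p$, every allocation has value at most $p(M)+\sum_iu_p(v_i,M)$. This
gives the first claim.

Group valuations into finitely many classes according to the family $\mathcal D$ of
bundles that they demand at $p^k$. The function $p\mapsto\bar u_p(M)$ is convex on
$\R^M$. By dominated convergence, its derivative at $p^k$ in direction $d$ is
$\sum_{\mathcal D}\Pr[\mathcal D]\max_{S\in\mathcal D}(-d(S))$. Its subdifferential
is therefore
$-\sum_{\mathcal D}\Pr[\mathcal D]\,\mathrm{conv}\{\one_S:S\in\mathcal D\}$, the set
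of all vectors $-(\Pr[j\in D])_j$ for randomized demanded bundles $D$. The
optimality conditions on $\R^M_+$ give the required $D$. The three consequences are
immediate; for the last, positive utility forces $D\ne\emptyset$.
\end{proof}

\subsection{Payments and Utilities}

For $\theta\in(0,1)$ let $\chi(\theta)=(1-\theta^\lambda)/\lambda$, read as
$\ln(1/\theta)$ when $\lambda=0$. Other formulas in this subsection are likewise
read as limits when $\lambda=0$.

\begin{lemma}\label{lem:elastic}
Let $F$ be radially $\lambda$-regular, and suppose $\Pr[u_p(v,U)>0]\le\theta$. Then
for all $s\ge1$,
\[
\bar u_{sp}(U)\le s\,\zeta(s)\,\bar u_p(U),\qquad\text{where }
\zeta(s)=\bigl(1+(s-1)(1-\theta^\lambda)\bigr)^{-1/\lambda}
\]
(so $\zeta(s)=\theta^{s-1}$ if $\lambda=0$). Furthermore, any choice of a bundle $D$
demanded from $U$ at prices $p$ satisfies
\[
\E[p(D)]\ \ge\ (\chi(\theta)-1)\,\bar u_p(U).
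\]
\end{lemma}

\begin{proof}
For $y\ge0$ the set $A_y=\{w\in\R_+^{2^M}:u_p(w,U)>y\}$ is increasing and has
probability $q_y\le\theta$. We have $u_{sp}(v,U)>sy$ exactly when $v\in sA_y$.
Definition~\ref{def:radial}, for the set $sA_y$ and $c=1/s$, gives
$q_y\ge\psi_{1/s}(\Pr[v\in sA_y])$. Solving this,
\[
\Pr[v\in sA_y]\le q_y\bigl(1+(s-1)(1-q_y^\lambda)\bigr)^{-1/\lambda}
\le q_y\,\zeta(s).
\]
Integrating over $y$ proves the first claim.

The bidder can still buy $D$ at prices $sp$, so
$u_{sp}(v,U)\ge u_p(v,U)-(s-1)p(D)$. Hence
$(s-1)\E[p(D)]\ge(1-s\zeta(s))\bar u_p(U)$. Divide by $s-1$ and let $s\downarrow1$,
using $\zeta(1)=1$ and $\zeta'(1)=-\chi(\theta)$.
\end{proof}

The second inequality of the next lemma is a multi-item counterpart of the
logarithmic growth of MHR maxima~\cite[Lemma~5.3]{BBDS}.

\begin{lemma}\label{lem:growth}
If $F$ is radially $\lambda$-regular and $m<k\le n$, then
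\[
p^k(M)\ge\Bigl(1-\frac1{\chi(m/k)}\Bigr)\LP(k)\qquad\text{and}\qquad
\LP(k)\ge\frac{k^\lambda-m^\lambda}{n^\lambda-m^\lambda}\,\LP(n).
\]
For $\lambda=0$ the last fraction is $\ln(k/m)/L$, and so
\begin{equation}\label{eq:mhrprice}
p^k(M)\ \ge\ \frac{L-\ln(n/k)-1}{L}\,\LP(n).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:clearing}, we may use Lemma~\ref{lem:elastic} with $p=p^k$, $U=M$
and $\theta=m/k$. It gives $p^k(M)\ge(\chi(m/k)-1)k\bar u_{p^k}(M)$. Since
$\LP(k)=p^k(M)+k\bar u_{p^k}(M)$, the first inequality follows.

Next take $s=(n^\lambda-m^\lambda)/(k^\lambda-m^\lambda)$, for which
$\zeta(s)=k/n$. Then
\[
\LP(n)\le s\,p^k(M)+n\,\bar u_{sp^k}(M)\le s\,p^k(M)+sk\,\bar u_{p^k}(M)
=s\,\LP(k).\qedhere
\]
\end{proof}

\subsection{Selling the Stock}

All our positive results go through the following lemma.

\begin{lemma}\label{lem:sell}
Let $F$ be radially $\lambda$-regular. Offer a set $U_0$ at prices $p$ to $t\ge1$
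bidders, and let $U_t$ be the set left unsold. Suppose that $\alpha>0$ and
$\beta\ge0$ satisfy
\[
\bar u_p(U)\ge\alpha\,(p(U)-\beta)\qquad\text{for all }U\subseteq U_0 .
\]
Then, for all $\theta,\delta\in(0,1)$ with $\chi(\theta)>1$,
\[
\E[p(U_t)]\le\beta+\Bigl(e^{-(1-\delta)\,t\,\alpha\,(\chi(\theta)-1)}
+\frac{m}{\theta\delta t}\Bigr)\,p(U_0).
\]
\end{lemma}

\begin{proof}
Continue the sale with an infinite stream of bidders, and let $U_i$ be the unsold
set after step $i$. Call step $i$ \emph{busy} if
$\Pr_{v\sim F}[u_p(v,U_{i-1})>0]>\theta$, and \emph{quiet} otherwise. This is
determined before bidder $i$ arrives. In a busy step some item is sold with
conditional probability above $\theta$. As only $m$ items exist, the expected number
of busy steps is at most $m/\theta$. In particular, there are almost surely
infinitely many quiet steps.

Let $Z_i=p(U_i)-\beta$, a bounded nonincreasing process, and let
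$\kappa=\alpha(\chi(\theta)-1)$. In a quiet step, Lemma~\ref{lem:elastic} shows that
the conditional expected payment is at least $\kappa Z_{i-1}$. Thus
\[
\E[Z_i\mid\text{first $i-1$ steps}]\le e^{-\kappa}Z_{i-1}.
\]
For $Z_{i-1}\ge0$ this uses $1-\kappa\le e^{-\kappa}$, and for $Z_{i-1}<0$ it follows
from monotonicity. Let $\tau$ be the time of the $N$-th quiet step, where
$N=\lceil(1-\delta)t\rceil$. Busy steps cannot increase $Z$, so induction over the
quiet steps gives $\E[Z_\tau]\le e^{-\kappa N}Z_0\le e^{-\kappa N}p(U_0)$.

If $\tau>t$, then more than $\delta t$ steps are busy. By Markov's inequality this
has probability at most $m/(\theta\delta t)$. The lemma now follows from
$p(U_t)\le p(U_\tau)+p(U_0)\one\{\tau>t\}$.
\end{proof}

\section{Bounds for Radially MHR Distributions}

In this section $\lambda=0$. We will always use Lemma~\ref{lem:sell} with
$\theta=r^{-1/2}$ and $\delta=1/2$. If $L\ge4$ then $\chi(\theta)-1\ge L/4$, and its
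conclusion becomes
\begin{equation}\label{eq:sell}
\E[p(U_t)]\le\beta+\Bigl(e^{-t\alpha L/8}+\frac{2n}{t\sqrt r}\Bigr)p(U_0).
\end{equation}
Discounted clearing prices satisfy its hypothesis. Indeed, a subadditive bidder who
faces $U$ may buy $D\cap U$, with $D$ from Lemma~\ref{lem:clearing}. By
\eqref{eq:support}, for every $\eps\in(0,1)$,
\begin{equation}\label{eq:discount}
\bar u_{(1-\eps)p^k}(U)\ \ge\ \eps\,\E[p^k(D\cap U)]\ =\ \frac\eps k\,p^k(U).
\end{equation}

\subsection{Upper Bounds}

We price for a slightly smaller market than the true one, and then apply a small
discount.

\begin{theorem}\label{thm:upper}
Let $n$ bidders have i.i.d.\ subadditive valuations over $m$ items from a radially
MHR distribution $F$, and let $r=n/m\ge16$. The prices $p=(1-1/L)\,p^k$, with
$k=n/(8\ln L)$, satisfy
\[
\Price(F,n,p)\ \ge\ \Bigl(1-\frac{\ln\ln\ln r+6}{\ln r}\Bigr)\Wel(F,n).
\]
\end{theorem}

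\begin{proof}
Since $\ln\ln L>0$, the claim is trivial for $L\le6$. Let $L>6$, so that $m<k\le n$.
By \eqref{eq:discount} we may apply \eqref{eq:sell} with $U_0=M$, $t=n$,
$\alpha=1/(kL)$ and $\beta=0$. This gives
\[
\E[p(U_n)]\le\bigl(e^{-n/(8k)}+2e^{-L/2}\bigr)p(M)\le\frac{1.6}L\,p(M).
\]
The revenue is $p(M)-p(U_n)$. Using \eqref{eq:mhrprice},
\[
\Price(F,n,p)\ge\Bigl(1-\frac{1.6}L\Bigr)\Bigl(1-\frac1L\Bigr)
\Bigl(1-\frac{\ln\ln L+\ln8+1}L\Bigr)\LP(n).
\]
Finally, $3.6+\ln8<6$ and $\LP(n)\ge\Wel(F,n)$.
\end{proof}

The triple logarithm disappears if the seller may mark prices down over time. We
need this fact in the next two subsections.

\begin{lemma}\label{lem:markdown}
For subadditive, radially MHR valuations and all sufficiently large $r$,
\[
\Wel(F,n)\ge\Opt(F,n)\ge(1-O(1/L))\,\LP(n).
\]
\end{lemma}

\begin{proof}
Let $\eps_i=2^{i+5}/L$, and let $I$ be the largest index with $\eps_I\le1/2$, so
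that $2^I>L/128$. In phase $i=1,\dots,I$, offer the unsold items at prices
$(1-\eps_i)p^n$ to $t_i=\lfloor n/2^i\rfloor\ge n/2^{i+1}$ new bidders. This
mechanism is truthful.

Apply \eqref{eq:sell} to phase $i$, with $\alpha=\eps_i/n$ and $\beta=0$. The factor
multiplying $p(U_0)$ is at most $e^{-2}+2^{i+2}/\sqrt r$, which is below $1/4$ for
large $r$. So the unsold set after phase $i$ has expected $p^n$-value at most
$4^{-i}p^n(M)$. Charging each phase's discount to the stock with which it starts,
the expected revenue is at least
\[
\Bigl(1-\sum_{i=1}^I\eps_i4^{1-i}-4^{-I}\Bigr)p^n(M)=(1-O(1/L))\,p^n(M).
\]
Now use \eqref{eq:mhrprice} with $k=n$.
\end{proof}

\subsection{Lower Bounds}

To match Theorem~\ref{thm:upper} we would like $m$ separate markets with $r$ bidders
each. A plain mixture of $m$ such populations is not radially MHR. We repair this
with a common base value and a few bidders who like every item.

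\begin{theorem}\label{thm:lower}
There is a constant $r_0$ such that, for all $m\ge1$ and $n\ge r_0m$, some radially
MHR distribution $F$ over unit-demand valuations has
\[
\APX(F,n)\ \ge\ 1+\frac{\ln\ln\ln r-O(1)}{\ln r}\,.
\]
Hence the supremum of $\APX(F,n)$ over all subadditive, radially MHR distributions
on $m$ items is $1+(\ln\ln\ln r+O(1))/\ln r$, uniformly in $m$.
\end{theorem}

\begin{proof}
Let $h=3\ln L$ and $\rho=e^{-h}=L^{-3}$. A bidder is a \emph{generalist} ($J=0$)
with probability $\pi_0=\rho$, and a \emph{specialist} for item $j$ ($J=j$) with
probability $\pi_j=(1-\rho)/m$. Independently she draws $X$, equal to $h$ plus a
standard exponential variable. A generalist values every item at $X$. A specialist
values her own item at $X$ and all others at $h$. Denote the resulting unit-demand
valuation by $w_{J,X}$. All these valuations dominate $\underline w=w_{J,h}$, which
does not depend on $J$.

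\emph{The distribution is radially MHR.} Fix $c$ and an increasing set $A$ of
probability $q>0$. If $\underline w\in cA$, then $cA$ has probability $1$, so assume
otherwise. Let $x_J=\inf\{x\ge h:w_{J,x}\in A\}$, possibly infinite. Since
$w_{0,x}\ge w_{j,x}$, we have $x_0\le x_J$ for all $J$. Also
\[
q=\sum_J\pi_Je^{h-x_J}\ge e^{-x_0}.
\]
For $x>x_J$ we have $w_{J,\max\{cx,h\}}\ge c\,w_{J,x}\in cA$. As
$\underline w\notin cA$, it follows that $cx>h$ and $w_{J,cx}\in cA$. Therefore
\[
\Pr[v\in cA]\ge\sum_J\pi_Je^{h-cx_J}\ge e^{(1-c)x_0}q\ge q^c .
\]

\emph{Optimal revenue.} Put $r'=(1-\rho)r$. The event $X\ge h+\ln r'$ has
probability $1/r'$. So for every $p$,
\[
n\,\bar u_p(M)\ge\sum_jr'\,\E[(X-p_j)^+]\ge\sum_j(h+\ln r'-p_j).
\]
Thus $\LP(n)\ge m(h+\ln r')$, and Lemma~\ref{lem:markdown} gives
$\Opt(F,n)\ge m(h+L-O(1))$.

\emph{Pricing revenue.} Fix $p$ and put $y=\ln\ln L-1$. Call item $j$
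\emph{expensive} if $p_j>h+L-y$. Any other item earns at most $h+L-y$. By
\eqref{eq:support}, an expensive item can be bought only by one of its specialists
or by a generalist, and only if $X\ge p_j$.

A given bidder is such a specialist with probability at most
$e^{h+L-p_j}/n\le e^y/n$. The probability that at least one exists is therefore at
most $e^{h+L-p_j}$. It is also at most
$1-(1-e^y/n)^n\le1-\exp(-2e^y)=1-L^{-2/e}$. So for large $L$ the item earns from
specialists at most
\[
(h+L)(1-L^{-2/e})+(p_j-h-L)^+e^{h+L-p_j}\ \le\ h+L-L^{1-2/e}+1\ \le\ h+L-y.
\]
The generalists pay for expensive items a total of at most
\[
n\rho\,\E[X\one\{X>h+L-y\}]=m\rho e^y(h+L-y+1)\le m .
\]
Hence $\Price(F,n)\le m(h+L-\ln\ln L+2)$. The ratio is at least
$1+(\ln\ln L-O(1))/(h+L)$, and $h\ln\ln L=O(L)$ gives the stated bound. The last
claim follows by combining it with Theorem~\ref{thm:upper}.
\end{proof}

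Both hypotheses on the valuations in Theorem~\ref{thm:upper} matter. The following is
proved in Appendix~\ref{app:examples}.

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item There is a radially MHR distribution over non-subadditive valuations on three
items with $\APX(F,n)\ge4/3$ for all $n\ge2$.
\item Fix $\eps>0$ and any sufficiently large integer $r$. For all sufficiently
large $m$ there is a distribution over unit-demand valuations in which every item's
value is standard exponential, but $\APX(F,rm)\ge2-\eps$.
\end{enumerate}
\end{proposition}

\subsection{Explicit Prices Without Knowledge of the Distribution}

The single-item price of~\cite{GPZ} needs only the expected second-highest value,
that is, the expected lowest market-clearing price. We show that clearing prices
observed on a few groups of bidders are enough, however many items there are.

Let $K$ be the smallest odd integer that is at least $64\ln L$, and let
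$k=\lfloor n/(2K)\rfloor$.
\begin{enumerate}
\item Ask the first $Kk$ bidders for their valuations. They receive nothing and pay
nothing. Split them into $K$ groups of $k$.
\item For each group, compute the lexicographically smallest $P\in\R_+^M$ that
minimizes $P(M)+2\sum_iu_P(v_i,M)$, where $i$ runs over the group. Call the results
$P^1,\dots,P^K$.
\item Let $\hat P_j$ be the median of $P^1_j,\dots,P^K_j$. Post the prices
$p=(1-1/L)\hat P$ to all remaining bidders.
\end{enumerate}
Truthful behaviour is weakly dominant for everyone. Step~2 is a linear program whose
separation problem is a demand query. The groups could equally well consist of
bidders from earlier sales.

\begin{theorem}\label{thm:sample}
For i.i.d.\ subadditive, radially MHR valuations and all sufficiently large $r$, this
mechanism has expected revenue at least
\[
\Bigl(1-\frac{\ln\ln\ln r+O(1)}{\ln r}\Bigr)\Wel(F,n).
\]
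\end{theorem}

\begin{proof}
Let $P$ be the price vector of a fresh group $v_1,\dots,v_k$. It is a vector of
$2k$-clearing prices for the group's empirical distribution. By
Lemma~\ref{lem:clearing}, the group has randomized demanded bundles $D_i$ with
$\sum_i\Pr[j\in D_i]=1/2$ whenever $P_j>0$. At any fixed prices $p'$ and available
set $U$, bidder $i$ may buy $\{j\in D_i\cap U:P_j>p'_j\}$. Applying
\eqref{eq:support}, summing over $i$ and taking expectations, we get
\begin{equation}\label{eq:star}
2k\,\bar u_{p'}(U)\ \ge\ \sum_{j\in U}\E[(P_j-p'_j)^+].
\end{equation}

\emph{The medians are large.} Put $p^*=p^{2k}$ and $\Delta=\LP(2k)-\Wel(F,k)$. For
large $r$ we have $\ln(k/m)\ge L/2$. Lemma~\ref{lem:markdown} for $k$ bidders and
Lemma~\ref{lem:growth} for the pair $k,2k$ then give $\Delta=O(\LP(n)/L)$.

Let $Y=\sum_iu_P(v_i,M)$. Weak duality gives $\E[P(M)+Y]\ge\Wel(F,k)$. Comparing $P$
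with $p^*$ in Step~2 gives $\E[P(M)+2Y]\le\LP(2k)$. Hence
\[
\LP(2k)-2\Delta\le\E[P(M)]\le\LP(2k).
\]
By \eqref{eq:star}, $\sum_j\E[(P_j-p_j^*)^+]\le\LP(2k)-p^*(M)$. Therefore
\[
\sum_j\E[(p^*_j-P_j)^+]=p^*(M)-\E[P(M)]+\sum_j\E[(P_j-p^*_j)^+]\le2\Delta .
\]
At least half of the samples lie at or below their median, so
$(p_j^*-\hat P_j)^+\le\frac2K\sum_b(p^*_j-P^b_j)^+$. With \eqref{eq:mhrprice} and
$n/(2k)=O(\ln L)$, this yields
\begin{equation}\label{eq:median}
\E[\hat P(M)]\ge p^*(M)-4\Delta\ge\Bigl(1-\frac{\ln\ln L+O(1)}L\Bigr)\LP(n).
\end{equation}

\emph{The medians are rarely too large.} Call a number $x$ \emph{high} for item $j$
if $\Pr[P_j\ge x]<1/4$. Each $P_j^b$ is high with probability at most $1/4$. Let $H$
be the set of items whose median is high. If $j\in H$, then for every $b$ at least
half of the $K-1$ samples other than $P^b_j$ are high. That event is independent of
$P^b_j$, and by Hoeffding's inequality it has probability at most $e^{-(K-1)/8}$.
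Since $\hat P_j\le\sum_bP_j^b$,
\begin{equation}\label{eq:high}
\E[\hat P(H)]\le Ke^{-(K-1)/8}\,\E[P(M)]=O(\LP(n)/L).
\end{equation}

\emph{The stock sells.} Condition on the $K$ groups. For $j\notin H$ we have
$\E[(P_j-p_j)^+]\ge\hat P_j/(4L)$. So \eqref{eq:star} gives
\[
\bar u_p(U)\ge\frac{p(U)-\hat P(H)}{8kL}\qquad\text{for all }U\subseteq M.
\]
There are $t\ge n/2$ bidders left. In \eqref{eq:sell} the exponent is
$t/(64k)\ge K/64\ge\ln L$. The conditional expected revenue is thus at least
$(1-O(1/L))\hat P(M)-\hat P(H)$. Now take expectations and use \eqref{eq:median}
and \eqref{eq:high}.
\end{proof}

\section{Bounds for Radially \texorpdfstring{$\lambda$}{lambda}-Regular
Distributions}\label{sec:lambda}

Fix $\lambda\in(0,1)$. Our bounds involve two quantities:
\[
g(\lambda)=\max_{x>0}\frac{1-e^{-x}}{x^\lambda},\qquad
\hat g(\lambda)=\max_{x>0}\frac{1-e^{-x}}{\varphi(x)},\qquad\text{where }
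\varphi(x)=\begin{cases}1-\lambda+\lambda x,&x\le1,\\x^\lambda,&x\ge1.\end{cases}
\]

\begin{theorem}\label{thm:lamupper}
For i.i.d.\ XOS valuations from a radially $\lambda$-regular distribution $F$,
\[
\Price(F,n)\ge\bigl((1-\lambda)\hat g(\lambda)-o(1)\bigr)\Wel(F,n)
\]
as $r\to\infty$, uniformly in $m$ and $F$. For subadditive valuations the same holds
with $(1-\lambda)^2\hat g(\lambda)$ in place of $(1-\lambda)\hat g(\lambda)$.
\end{theorem}

\begin{proof}
Let $x$ attain $\hat g(\lambda)$, and put
\[
k=\frac n{\max\{x,1\}},\qquad c=\frac{1-\lambda}{1-\lambda+\lambda\min\{x,1\}}\,.
\]
Take $D$ from Lemma~\ref{lem:clearing}. In the XOS case let $b$ be a nonnegative
additive function with $b\le v$ and $b(D)=v(D)$, and set
$w_j=k\,\E[b_j\one\{j\in D\}]$. Then $w(M)=\LP(k)$. In the subadditive case set
$w=p^k$. Then $w(M)\ge(1-\lambda-o(1))\LP(k)$ by Lemma~\ref{lem:growth}.

In both cases $\E[v(D\cap U)]\ge w(U)/k\ge\E[w(D\cap U)]$ for every $U$. So the
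prices $p=cw$ satisfy $\bar u_p(U)\ge\frac{1-c}{ck}\,p(U)$. Apply
Lemma~\ref{lem:sell} with $t=n$, $\beta=0$ and $\theta=\delta=r^{-1/3}$. Then
$m/(\theta\delta n)\to0$, and the exponent tends to
\[
\frac nk\cdot\frac{1-c}c\cdot\frac{1-\lambda}\lambda=\max\{x,1\}\min\{x,1\}=x.
\]
The revenue is therefore at least $(c(1-e^{-x})-o(1))\,w(M)$. By
Lemma~\ref{lem:growth}, $\LP(k)\ge(\max\{x,1\}^{-\lambda}-o(1))\LP(n)$. It remains
to note that $c\max\{x,1\}^{-\lambda}=(1-\lambda)/\varphi(x)$.
\end{proof}

In the lower bound, bidders with higher values accept fewer bundles. A general
mechanism can then separate them and leave almost no information rent. The bundles
are spread so evenly over the items that item prices cannot tell them apart.

\begin{theorem}\label{thm:lamlower}
For every $\lambda\in(0,1)$ and $\eps'>0$ there is an $m$ such that, for all
sufficiently large $n$, some radially $\lambda$-regular distribution $F$ over XOS
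valuations on $m$ items has
\[
\APX(F,n)\ \ge\ \frac1{(1-\lambda)\,g(\lambda)}-\eps'.
\]
\end{theorem}

\begin{proof}
We choose a small $\eps\in(0,1)$, then a large integer $Q$, then a large integer $N$,
and finally let $n\to\infty$. Put $k=Q^2$ and $\nu=(n/k)^\lambda$, and assume
$\eps\nu>1$.

The items are all maps $j:[N]^k\to[k]$. For $a\in[N]^k$ and a \emph{slot}
$\sigma\in[k]$, let $T_{a,\sigma}=\{j:j(a)=\sigma\}$. For fixed $a$, these sets
partition $M$ into $k$ parts of size $m/k$. For $a\ne a'$ we have
$|T_{a,\sigma}\cap T_{a',\sigma'}|=m/k^2$. The \emph{class} of slot $\sigma$ is
$\lceil\sigma/Q\rceil\in[Q]$.

A bidder independently draws a uniform $q\in(0,1]$ and a uniform \emph{label}
$z\in[N]$. Her \emph{scale} is $s=q^{-\lambda}$ and her \emph{level} is
$\lceil nq/Q\rceil$. She \emph{accepts} the slots whose class is at most her level.
Her valuation is the XOS function
\[
v_{q,z}(S)=\max\Bigl\{|S|,\ \max_{(a,\sigma):\ a_\sigma=z,\ \sigma\text{ accepted}}
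s\,|S\cap T_{a,\sigma}|\Bigr\}.
\]

\emph{The distribution is radially $\lambda$-regular.} Fix $c$ and an increasing set
$A$. Every valuation dominates $\underline v(S)=|S|$, so we may assume
$\underline v\notin cA$. Suppose $v_{q,z}\in A$, and put $q'=c^{-1/\lambda}q$. If
$q'>1$, then $cs<1$ and $c\,v_{q,z}\le\underline v$, a contradiction. So $q'\le1$.
The type $(q',z)$ has scale $cs$ and accepts at least the same slots. Hence
$v_{q',z}\ge c\,v_{q,z}$, and $v_{q',z}\in cA$. It follows that
$\Pr[v\in cA]\ge c^{-1/\lambda}\Pr[v\in A]\ge\psi_c(\Pr[v\in A])$.

\emph{Optimal revenue.} Let each bidder in turn buy at most one unsold slot and
announce a label. A slot of class $\ell$ costs $\frac mk\,\nu\,(Q/\ell)^\lambda$. At
the end, let $a_\sigma$ be the label announced for slot $\sigma$, or $1$ if it is
unsold. The buyer of $\sigma$ receives $T_{a,\sigma}$.

This bundle is worth $\frac mks$ to her if she accepts $\sigma$ and announced her
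true label. Otherwise it is worth $\frac mk\max\{1,s/k\}$. Neither value depends on
the other announcements. So it is dominant to announce the true label and choose a
best slot, or none if all give negative utility.

Consider a bidder of level $\ell\le Q$ with $q>1/n$. Almost surely she has positive
utility for class $\ell$. Lower classes cost more than $\frac mks$. She does not
accept higher classes, and they give her negative utility because
$s<n^\lambda\le k\nu$. She therefore buys a slot of class $\ell$ if one remains. The
number of such bidders is binomial with mean between $Q-1$ and $Q$. So at least
$Q-1-\sqrt Q$ slots of each class are sold in expectation, and for large $Q$,
\begin{equation}\label{eq:optlow}
\Opt(F,n)\ge\frac{Q-1-\sqrt Q}{Q}\cdot\frac{m\nu}Q\sum_{\ell=1}^Q
\Bigl(\frac\ell Q\Bigr)^{-\lambda}\ge\frac{1-\eps}{1-\lambda}\,m\nu .
\end{equation}

\emph{The bundles are evenly spread.} We claim that for every $f:M\to[0,1]$,
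\begin{equation}\label{eq:spread}
\E_z\Bigl[\max_{(a,\sigma):\,a_\sigma=z}f(T_{a,\sigma})\Bigr]
\le\frac{f(M)}k+\frac mk\sqrt{\frac kN}\,,
\end{equation}
where $f(S)=\sum_{j\in S}f(j)$. Let $d_{a,\sigma}$ be the average of $f$ on
$T_{a,\sigma}$ minus its average on $M$. The coordinates $j(a)$ of a uniform item are
independent, so Bessel's inequality gives
$\frac1k\sum_{a,\sigma}d_{a,\sigma}^2\le\mathrm{Var}(f)\le1$. Each pair $(a,\sigma)$
belongs to exactly one label. Hence
$\E_z[\max_{a_\sigma=z}d_{a,\sigma}^2]\le k/N$, which implies \eqref{eq:spread}.

\emph{Pricing revenue.} Fix $p$ and let $M'=\{j:p_j\ge\eps\nu\}$. The other items
earn at most $\eps m\nu$ in total. Suppose a bidder buys $D$, and take a clause that
attains $v(D)$. No item of $D$ costs more than its weight in that clause, since she
would otherwise drop it. As $\eps\nu>1$, the set $D\cap M'$ lies inside
$\{j\in T_{a,\sigma}:p_j\le s\}$ for some pair with $a_\sigma=z$.

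For $j\in M'$ put $\gamma_j=1-p_j^{-1/\lambda}/k$. With $U_i$ the unsold set after $i$
bidders, define
\[
\Phi_i=\sum_{j\in U_i\cap M'}p_j\gamma_j^{\,n-i}.
\]
Condition on the first $i-1$ steps and on the scale $s$ of bidder $i$, and set
\[
f(j)=p_j\gamma_j^{\,n-i}\,\one\{j\in U_{i-1}\cap M',\ p_j\le s\}.
\]
Then $\Phi_i\ge\sum_{j\in U_{i-1}\cap M'}p_j\gamma_j^{\,n-i}
-\max_{a_\sigma=z}f(T_{a,\sigma})$. The function $f$ is at most $s$, and vanishes if
$s<\eps\nu$. Apply \eqref{eq:spread} to $f/s$, and then average over $s$ using
$\Pr[s\ge p_j]/k=1-\gamma_j$. We obtain
\[
\E[\Phi_i]\ge\E[\Phi_{i-1}]-\frac mk\sqrt{\frac kN}\ \E[s\one\{s\ge\eps\nu\}].
\]
Now $n\,\E[s\one\{s\ge\eps\nu\}]=k\nu\,\eps^{1-1/\lambda}/(1-\lambda)$. So if $N$ is
large, the $n$ error terms add up to at most $\eps m\nu$. The revenue from $M'$ is
$p(M')-\Phi_n$, and its expectation is at most
$\sum_{j\in M'}p_j(1-\gamma_j^n)+\eps m\nu$.

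Write $p_j=\nu x_j^{-\lambda}$, where $x_j\le\eps^{-1/\lambda}$. Then
$\gamma_j^n=(1-x_j/n)^n\ge e^{-x_j/(1-x_j/n)}$. Hence
$p_j(1-\gamma_j^n)\le(1+o(1))\,\nu g(\lambda)$ as $n\to\infty$, uniformly in $p$.
Altogether,
\[
\Price(F,n)\le\bigl(g(\lambda)+2\eps+o(1)\bigr)m\nu .
\]
Comparing with \eqref{eq:optlow} and taking $\eps$ small completes the proof.
\end{proof}

\subsection{Asymptotic Analysis}

Let $C(\lambda)$ be the limit, as $\rho\to\infty$, of the supremum of $\APX(F,n)$ over
all $m$, all $n\ge\rho m$, and all radially $\lambda$-regular distributions over XOS
valuations on $m$ items. The limit exists by monotonicity. As in~\cite{GPZ}, let
$\eta=\eta(\lambda)$ be the positive solution of $e^\eta=1+\eta/\lambda$.

\begin{theorem}\label{thm:limit}
For every $\lambda\in(0,1)$,
\[
\frac{\lambda+\eta}{(1-\lambda)\,\eta^{1-\lambda}}\ \le\ C(\lambda)\ \le\
\frac1{(1-\lambda)\,\hat g(\lambda)}\,.
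\]
The two bounds are equal for $\lambda\le1/(e-1)\approx0.582$. Moreover,
$C(\lambda)\to1$ as $\lambda\to0$, and $(1-\lambda)C(\lambda)\to1$ as $\lambda\to1$.
\end{theorem}

\begin{proof}
Differentiation shows that $g(\lambda)$ is attained at $x=\eta$. There
$1-e^{-\eta}=\eta/(\lambda+\eta)$, so $g(\lambda)=\eta^{1-\lambda}/(\lambda+\eta)$.
The two bounds are thus Theorems~\ref{thm:lamlower} and~\ref{thm:lamupper}.

Since $\varphi(x)\ge x^\lambda\ge1-e^{-x}$, we have $\hat g\le g\le1$. If
$\lambda\le1/(e-1)$, then $e\le1+1/\lambda$ and so $\eta\ge1$. In that case
$\varphi(\eta)=\eta^\lambda$ and $\hat g=g$. Finally, $\hat g(\lambda)\to1$ at both
ends of the range: take $x=\ln(1/\lambda)$ as $\lambda\to0$, and
$x=\sqrt{1-\lambda}$ as $\lambda\to1$.
\end{proof}

For comparison, the limit for one $\lambda$-regular item is
$\Gamma(2-\lambda)(\lambda+\eta)/\eta^{1-\lambda}$ for $\lambda$ up to about $0.494$,
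and it never exceeds $e/(e-1)$~\cite{GPZ}. The divergence of $C(\lambda)$ requires
many items, because one item gives a ratio of at most $2$ for every distribution.

\section{Conclusion and Future Directions}

For i.i.d.\ subadditive bidders with radially MHR valuations, the worst-case loss from
item pricing is determined, to first order, by the number of bidders per item. It
vanishes as this number grows, even if the distribution is unknown.

Two gaps remain for $\lambda>0$. We have not determined $C(\lambda)$ for
$\lambda>1/(e-1)$. For subadditive valuations, our upper bound is weaker than the XOS
bound by a factor $1/(1-\lambda)$.

Our lower bounds use the full generality of radial regularity, so log-concave or
$(-\lambda)$-concave distributions may admit better guarantees when $m$ is large.
Also, Theorem~\ref{thm:upper} says nothing until there are several hundred bidders per
item. Sharp bounds for small $r$, as in~\cite{JLQ} for one item, would be of interest.

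\appendix

\section{Properties of Radial Regularity}\label{app:closure}

\begin{proof}[Proof of Proposition~\ref{prop:closure}]
(1) Every increasing set satisfies $A\subseteq cA$, which settles constants. In one
dimension, increasing sets are half-lines. If $G$ is $\lambda$-regular, then
$(1-G)^{-\lambda}$ equals $1$ to the left of the support and is nondecreasing. It is
therefore convex on $\{x\ge0:G(x)<1\}$, and
$(1-G(cx))^{-\lambda}\le1-c+c(1-G(x))^{-\lambda}$. This is the required inequality.
For $\lambda=0$, argue with $-\ln(1-G)$.

(2) We use the following theorem of Bobkov and Nazarov~\cite{BN}; the log-concave case
is from~\cite{NSV}. Let $\mu$ be a $(-\lambda)$-concave probability measure supported
on a convex set $\Omega$. For a Borel set $B\subseteq\Omega$, let $B_c$ consist of the
points $x\in B$ such that $B$ covers at least a $1-c$ fraction of every segment in
$\Omega$ containing $x$. Then $\mu(B)\ge\psi_c(\mu(B_c))$.

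Take $\Omega=\R^d_+$ and $B=cA$. For $x\in A$, $y\in\Omega$ and
$0\le\vartheta\le1-c$, we have $(1-\vartheta)x+\vartheta y\ge cx$, so this point lies
in $B$. Applying this to both endpoints $y$ of a segment through $x$ shows that
$A\subseteq B_c$.

(3) We first show that every nonincreasing $G:[0,1]\to[0,1]$ satisfies
\begin{equation}\label{eq:area}
\int_0^1\psi_c(G(y))\,d\psi_c(y)\ \ge\ \psi_c\Bigl(\int_0^1G(y)\,dy\Bigr).
\end{equation}
Let $\lambda>0$. The maps $\psi_{e^{-\tau}}$, $\tau\ge0$, form the flow on $[0,1]$ of
the continuously differentiable vector field $I(q)=(q-q^{1+\lambda})/\lambda$. Apply
this flow to both coordinates of $\{(y,z)\in[0,1]^2:z\le G(y)\}$. We get
downward-closed sets $R_\tau$, with areas $a(\tau)$. For $c=e^{-\tau}$,
inequality \eqref{eq:area} says that $a(\tau)\ge\psi_c(a(0))$. We may assume $a(0)>0$.

Let $H_1,H_2$ be the lengths of the horizontal and vertical sections of $R_\tau$. By
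Liouville's formula,
\[
a'(\tau)=\int_{R_\tau}\bigl(I'(y)+I'(z)\bigr)\,dy\,dz
=\int_0^1I(H_1(z))\,dz+\int_0^1I(H_2(y))\,dy .
\]
Lata{\l}a and Oleszkiewicz~\cite{LO} proved that, for $0<\lambda\le1$ and bounded
$f\ge0$ on a product probability space,
\[
\E[f^{1+\lambda}]-(\E f)^{1+\lambda}\le
\sum_i\E\bigl[\E_i[f^{1+\lambda}]-(\E_if)^{1+\lambda}\bigr],
\]
where $\E_i$ integrates over coordinate $i$. For $f=\one_{R_\tau}$ this reads
$I(a(\tau))\le a'(\tau)$. Consequently $e^\tau(a(\tau)^{-\lambda}-1)$ is
nonincreasing, which is \eqref{eq:area}. As $\lambda\downarrow0$, the functions
$\psi_c$ converge uniformly to $q^c$, and their derivatives converge in $L^1$ by
Scheff\'e's lemma. So \eqref{eq:area} also holds for $\lambda=0$.

Now let $A$ be increasing. Put $f(x)=\Pr[(x,Y)\in A]$, a nondecreasing function, and
$G(y)=\Pr[f(X)>y]$. Use radial regularity first for $Y$, on the sections of $A$, and
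then for $X$, on the sets $\{f>y\}$:
\[
\Pr[(X,Y)\in cA]\ge\E[\psi_c(f(X/c))]=\int_0^1\Pr[f(X/c)>y]\,d\psi_c(y)
\ge\int_0^1\psi_c(G(y))\,d\psi_c(y).
\]
Since $\int_0^1G=\Pr[(X,Y)\in A]$, the claim follows from \eqref{eq:area}.

(4) The set $A'=T^{-1}(A)$ is increasing. If $x\in A'$, then
$T(cx)\ge cT(x)\in cA$. Hence
$\Pr[T(X)\in cA]\ge\Pr[X\in cA']\ge\psi_c(\Pr[T(X)\in A])$.
\end{proof}

\section{Examples Without the Assumptions}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(1) Let every bidder value single items at $1$ and larger bundles at $3$. A constant
valuation is radially MHR. The seller earns $4$ by offering a pair to one bidder and
the third item to another.

Item prices can earn more than $3$ only by selling a pair and a single item $j$ to
different bidders, which requires $p_j\le1$. If the pair is sold first, it is a
cheapest pair. Then all three prices are at most $1$, and the revenue is at most $3$.
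If $j$ is sold first, then $1-p_j\ge3-p_j-p_{j'}$ for both other items $j'$. The
remaining pair then costs at least $4$ and is not sold.

(2) We hide the usual two-point example for one item inside exponential marginals. Fix
a small $\delta>0$ and an integer $r\ge2/\delta^2$. Let $m\to\infty$, with $n=rm$ and
$H=\frac12\ln n$.

For each item $j$, a bidder is a \emph{high} specialist for $j$ with probability
$\delta/n$, and a \emph{low} specialist for $j$ with probability $1/(\delta^2n)$. These
events are disjoint. A specialist's value for her item is uniform on $[H,H+1]$ or on
$[\delta H,\delta H+1]$, respectively. Every bidder gives all items for which she is
not a specialist a common, independent value $Y$, with density proportional to
\[
e^{-y}-\frac\delta n\one_{[H,H+1]}(y)
-\frac1{\delta^2n}\one_{[\delta H,\delta H+1]}(y),\qquad y\ge0.
\]
For large $n$ this is nonnegative, and the density is at most $2e^{-y}$. By
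construction, each item's value is standard exponential.

Call a bidder \emph{noisy} if $Y\ge\delta H$. This has probability at most
$2n^{-\delta/2}$. So the expected number of noisy bidders is $o(m/H)$, and their
expected total value is $o(m)$.

Under static prices, an item priced above $\delta H+1$ can be bought only by a noisy
bidder or by one of its high specialists. The latter pay at most $\delta(H+1)$ for it
in expectation. Thus $\Price(F,n)\le m(\delta H+1)+o(m)$.

Now post price $H$ on all items to the first $\lceil(1-\delta)n\rceil$ bidders, and
$\delta H$ to the rest. Each noisy bidder takes at most one item, so they change the
following count by $o(m)$. Any other item earns $H$ if one of its non-noisy high
specialists arrives in the first period. It earns at least $\delta H$ if one of its
non-noisy low specialists arrives in the second. Therefore
\[
\Opt(F,n)\ge mH\Bigl[(1-\delta)\bigl(1-e^{-\delta(1-\delta)}\bigr)
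+\delta\bigl(1-e^{-1/\delta}\bigr)-o(1)\Bigr].
\]
For large $m$ this is at least $(2-O(\delta))\,m\delta H$. Taking $\delta$ small
proves the claim.
\end{proof}

\end{document}
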